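\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\MGS}{M_{\rm GS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\diag}{diag}

\title{On the sharp convergence factor of the Gauss-Seidel type iteration for the double-exponential Sinc-collocation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-exponential Sinc-collocation method turns an initial value problem into a dense nonlinear system, which can be solved by a Gauss-Seidel type iteration. Let $h$ be the step size, $T$ the length of the interval and $L$ the Lipschitz constant. Yamamoto and Tanaka bounded the convergence factor by a quantity that contains $e^{1.1LT}$ as a multiplier. Under their assumptions we prove that, for fixed $L$ and $T$, the factor is at most $(1+o(1))q$ as $h\to0$, where $q=LTh\log(1/h)/(4\pi)$. For the usual truncations, both the order and the constant are best possible: every linear system with constant coefficients attains the bound, with $L$ replaced by the spectral radius of its matrix. For stiff problems that satisfy a global circle condition with a fixed growth constant, we let $L$ grow and prove the sharp bound $(1+o(1))q/(1-q)$ as long as $q$ stays below and away from $1/2$. For these problems, the number of sample points that guarantees convergence drops from exponential in $LT$ to $O(LT\log^2(LT))$. We also extend the first upper bound to the IMT-DE periodic Sinc-collocation method.
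\end{abstract}

\section{Introduction}
Our subject is the iterative solution of the equations that arise when a Sinc method is applied to the initial value problem
\begin{equation}
\frac{{\rm d}\bm x}{{\rm d}t}=\bm f(t,\bm x)\quad(a\le t\le b),\qquad \bm x(a)=\bm x_a\in\mathbb R^n .
\label{eq:ODE}
\end{equation}
Such methods go back to Stenger \cite{Stenger93}. Nurmuhammad et al.\ \cite{Nurmuhammad05} introduced the double-exponential (DE) transformation into them, and Okayama \cite{Okayama18} proved, for linear systems, that the DE Sinc-Nystr\"om and DE Sinc-collocation methods converge almost exponentially. Ogata \cite{Ogata23} developed a variant based on periodic Sinc functions and the IMT-DE transformation.

The price of this accuracy is that the unknowns at all sample points are coupled. Liu and Wu \cite{LiuWu21} treat the coupled system by preconditioned Krylov methods. Ogata \cite{Ogata23} uses a simple Gauss-Seidel type iteration and observes very fast convergence. The closest work to ours is that of Yamamoto and Tanaka \cite{YT26}, who explained this observation for the DE Sinc-collocation method. Let $T=b-a$, let $L$ be the Lipschitz constant of $\bm f$, and let the sample points have step size $h$ and indices $N_1,\dots,N_2$. Their Theorems 1 and 2 bound the convergence factor by
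\begin{equation}
e^{1.1LT(1+h)}\,LTh\left\{\frac\pi8+\frac{1+\log(N_2-N_1)}{4\pi}\right\}.
\label{eq:YT}
\end{equation}
To our knowledge this is the best bound available, and no matching lower bound is known. For the standard choice $-N_1=N_2=N$, $h=\log N/N$ and large $LT$, it is below one only if $N>e^{1.1LT}$, even for the heat equation.

We determine the convergence factor asymptotically. Put
\begin{equation}
\ell=\log\frac1h,\qquad q=\frac{LT}{4\pi}\,h\ell .
\label{eq:q}
\end{equation}
Under the assumptions of \cite{YT26}, Theorem~\ref{th:lip} gives an explicit bound that is always smaller than \eqref{eq:YT} and is at most $(1+o(1))q$ for fixed $L$ and $T$. The exponential multiplier thus disappears from the leading term. Theorem~\ref{th:stiff} treats stiff problems under a global circle condition with a fixed growth constant, which covers discretized reaction-diffusion equations with a Lipschitz reaction term. For them $N\ge(1+\varepsilon)\frac{LT}{2\pi}\log^2(LT)$ suffices for convergence when $L$ is large.

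These results are sharp for the usual truncations (Assumption~\ref{as:grid}). Theorem~\ref{th:const} finds the exact leading term of the factor for every linear system with constant coefficients, and shows in particular that the logarithm cannot be removed. Theorem~\ref{th:worst} shows that the stiff bound, including the constant $1/(2\pi)$ above, is optimal. Finally, Theorem~\ref{th:imt} gives an upper bound for Ogata's method, whose analysis was left open in \cite{YT26}.

Section~\ref{sec:method} recalls the method and the iteration. Section~\ref{sec:analysis} contains the upper and lower bounds, except for one longer proof, which occupies Section~\ref{sec:proof}. Section~\ref{sec:examples} evaluates the bounds on examples, and Section~\ref{sec:conclusion} concludes.

We write $r(A)$ for the spectral radius of a matrix $A$, $\|A\|_F$ for its Frobenius norm and $|A|$ for its entrywise absolute value. Inequalities between vectors or matrices are entrywise. The Euclidean inner product is $\langle\cdot,\cdot\rangle$. In asymptotic statements $h\to0$ and $T$ is fixed.

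\section{The DE Sinc-collocation method and the iteration}
\label{sec:method}
\subsection{The collocation equations}
Let $N_1\le0\le N_2$ with $N_1<N_2$, and put $\mathcal I=\{N_1,\dots,N_2\}$ and $K=N_2-N_1+1$. The DE transformation, the sample points and the quadrature weights are
\[
\varphi(s)=\frac T2\tanh\Bigl(\frac\pi2\sinh s\Bigr)+\frac{a+b}2,\qquad t_j=\varphi(jh),\qquad \tau_j=h\varphi'(jh).
\]
The approximations $\bm x_i\simeq\bm x(t_i)$ are determined by
\begin{equation}
\bm x_i=\bm x_a+\sum_{j\in\mathcal I}w_{ij}\bm f(t_j,\bm x_j)\quad(i\in\mathcal I),\qquad
w_{ij}=\tau_j\Bigl\{\frac12+\frac1\pi\Si(\pi(i-j))\Bigr\},
\label{eq:coll}
\end{equation}
where $\Si$ is the sine integral. The function $\varphi'$ is even and decreases on $[0,\infty)$ \cite[Lemma 6]{YT26}. Comparing a sum with an integral, we get
\[
\tau_j\le\tau:=\tau_0=\frac\pi4Th,\qquad \sum_{j\in\mathcal I}\tau_j\le T_h:=T+\tau .
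\]

\subsection{The iteration and its convergence factor}
With $\bm f_j^{(\nu)}=\bm f(t_j,\bm x_j^{(\nu)})$, one sweep of the Gauss-Seidel type iteration is
\begin{equation}
\bm x_i^{(\nu+1)}=\bm x_a+\sum_{j<i}w_{ij}\bm f_j^{(\nu+1)}+\sum_{j\ge i}w_{ij}\bm f_j^{(\nu)}\quad(i=N_1,\dots,N_2).
\label{eq:GS}
\end{equation}
Its fixed points are the solutions of \eqref{eq:coll}. We stack the blocks $\bm x_i$ into a vector $\bm X$, on which $K\times K$ matrices act blockwise. We split $W=(w_{ij})$ as $W=E+U$, where $E$ is strictly lower triangular and $U$ is upper triangular.

If the iterates converge to $\bm X^*$, the \emph{convergence factor} is, as in \cite{OR70},
\[
R=\sup_{\bm X^{(0)}}\ \limsup_{\nu\to\infty}\|\bm X^{(\nu)}-\bm X^*\|^{1/\nu}.
\]
The supremum is over the starting vectors admitted in the statement at hand. These always include the usual choice $\bm x_i^{(0)}=\bm x_a$. For $\bm f=A(t)\bm x+\bm g(t)$, a sweep multiplies the error by
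\[
G=(I-E\Lambda)^{-1}U\Lambda,\qquad \Lambda=\diag(A(t_j)).
\]
When $r(G)<1$ and all starting vectors are admitted, $R=r(G)$.

\section{Convergence analysis}
\label{sec:analysis}
We first record the structure of $W$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:c}
There is a decreasing sequence $(c_k)_{k\ge0}$ with $c_0=1/2$, $c_1<0.1$ and
\[
\frac1{\pi^2(k+1)}\le c_k\le\frac1{\pi^2k}\qquad(k\ge1)
\]
such that $w_{ij}=(-1)^{j-i}c_{j-i}\tau_j$ for $j\ge i$, and $w_{ij}=\{1-(-1)^{i-j}c_{i-j}\}\tau_j$ for $j<i$.
\end{lemma}

In particular $0.9\tau_j\le w_{ij}\le1.1\tau_j$ for $j<i$. We also have
\begin{equation}
E=V-U^\dagger,\quad\text{where}\quad
(V\bm v)_i=\sum_{j<i}\tau_j\bm v_j+\frac{\tau_i}2\bm v_i,\quad
(U^\dagger\bm v)_i=\sum_{j\le i}(-1)^{i-j}c_{i-j}\tau_j\bm v_j .
\label{eq:V}
\end{equation}
For $\beta\ge0$, define
\[
m=\min\Bigl\{N_2-N_1,\ 1+\frac4{\pi h}\Bigr\},\qquad
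\sigma_\beta=Th\Bigl\{\frac\pi8+\frac{e^\beta+\log m}{4\pi}\Bigr\}.
\]

\begin{lemma}\label{lem:sum}
For $i\in\mathcal I$, $\beta\ge0$ and either choice of sign,
\[
\sum_{k\ge0,\ i\pm k\in\mathcal I}c_k\,\tau_{i\pm k}\,e^{\beta\min\{1,\,k\tau/T_h\}}\le\sigma_\beta .
\]
\end{lemma}

We shall use exponential weights in the manner of Bielecki \cite{Bielecki56}, built on the normalized times
\[
\theta_i=\frac1{T_h}\sum_{j=N_1}^{i-1}\tau_j\in[0,1]\qquad(N_1\le i\le N_2+1).
\]
Such a weight suppresses the lower triangular part of $W$ and amplifies the upper part. The point of Lemma~\ref{lem:sum} is that the amplification $e^\beta$ is added to $\log m$ and does not multiply it.

\subsection{Global convergence}
The following is the assumption of \cite{YT26}.

\begin{assumption}\label{as:lip}
There are $\rho,M,L>0$ with $M\|W\|_\infty\le\rho$ such that $\|\bm f(t,\bm x)\|_\infty\le M$ and $\|\bm f(t,\bm x)-\bm f(t,\bm x')\|_\infty\le L\|\bm x-\bm x'\|_\infty$ for all $t\in[a,b]$ and all $\bm x,\bm x'$ in $\mathcal B=\{\bm x:\|\bm x-\bm x_a\|_\infty\le\rho\}$.
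\end{assumption}

Let $\MGS=(I-L|E|)^{-1}L|U|$ be the comparison matrix of \cite{YT26}. We begin by replacing its norm by its spectral radius, as is standard for vector-valued contractions \cite[Chapter 13]{OR70}.

\begin{theorem}\label{th:global}
Suppose that Assumption~\ref{as:lip} holds and $r(\MGS)<1$. Then \eqref{eq:coll} has exactly one solution $\bm X^*$ in $\mathcal B^K$. The iteration converges to it from every $\bm X^{(0)}\in\mathcal B^K$, and $R\le r(\MGS)$.
\end{theorem}

\begin{proof}
Since $M\|W\|_\infty\le\rho$, induction on $i$ shows that a sweep maps $\mathcal B^K$ into itself. Take two points of $\mathcal B^K$, and let $\bm Z$ and $\bm Z^+$ list the distances between their blocks before and after a sweep. Then $\bm Z^+\le L|E|\bm Z^++L|U|\bm Z$. As $(I-L|E|)^{-1}\ge0$, this gives
\begin{equation}
\bm Z^+\le\MGS\bm Z .
\label{eq:Z}
\end{equation}
Some power of the sweep is therefore a contraction of $\mathcal B^K$. The claims follow from Banach's theorem and \eqref{eq:Z}.
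\end{proof}

\subsection{Rate of convergence under the Lipschitz condition}

\begin{theorem}\label{th:lip}
Let $L>0$ and $\alpha=1.1LT_h$. For every $\beta\ge0$,
\begin{equation}
r(\MGS)\le\gamma_\beta:=\Bigl(1+\alpha\int_0^1e^{(\alpha-\beta)u}\,{\rm d}u\Bigr)LTh\Bigl\{\frac\pi8+\frac{e^\beta+\log m}{4\pi}\Bigr\}.
\label{eq:gamma}
\end{equation}
If Assumption~\ref{as:lip} holds, $\gamma_\beta<1$ and $\bm X^{(0)}\in\mathcal B^K$, then
\[
\|\bm X^{(\nu)}-\bm X^*\|_\infty\le e^\beta\gamma_\beta^{\,\nu}\,\|\bm X^{(0)}-\bm X^*\|_\infty\qquad(\nu\ge0).
\]
For fixed $L$ and $\beta=\frac12\log\ell$, we have $\gamma_\beta\le\{1+O(1/\log\ell)\}\,q$, uniformly in $N_1$, $N_2$ and $n$.
\end{theorem}

\begin{proof}
Let $z_i=e^{\beta\theta_i}$. Since $\theta_{i+k}-\theta_i\le\min\{1,k\tau/T_h\}$, Lemma~\ref{lem:sum} gives $|U|\bm z\le\sigma_\beta\bm z$.

The entries in column $j$ of $L|E|$ are at most $a_j=1.1L\tau_j=\alpha(\theta_{j+1}-\theta_j)$. We expand the Neumann series and sum over increasing chains of indices from $j$ to $i$. As in \cite[Lemma 5]{YT26}, this yields
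\begin{equation}
\bigl[(I-L|E|)^{-1}\bigr]_{ij}\le a_j\prod_{j<k<i}(1+a_k)\le a_je^{\alpha(\theta_i-\theta_{j+1})}\qquad(j<i).
\label{eq:res}
\end{equation}
For $u\in[\theta_j,\theta_{j+1}]$ we have $e^{\alpha(\theta_i-\theta_{j+1})}z_j\le e^{\alpha(\theta_i-u)+\beta u}$. Hence
\[
\bigl[(I-L|E|)^{-1}\bm z\bigr]_i\le z_i+\alpha\int_0^{\theta_i}e^{\alpha(\theta_i-u)+\beta u}\,{\rm d}u
\le z_i\Bigl(1+\alpha\int_0^1e^{(\alpha-\beta)u}\,{\rm d}u\Bigr).
\]
Thus $\MGS\bm z\le\gamma_\beta\bm z$, which implies \eqref{eq:gamma}. The error estimate follows from \eqref{eq:Z}, because $1\le z_i\le e^\beta$.

Finally, let $\beta=\frac12\log\ell$. For small $h$ the first factor of $\gamma_\beta$ is at most $1+\alpha/(\beta-\alpha)$, while $e^\beta+\log m\le\ell+\sqrt\ell+O(1)$.
\end{proof}

Already $\gamma_0=e^\alpha L\sigma_0$ is smaller than \eqref{eq:YT}, and it bounds $\|\MGS\|_\infty$ as well. The substantial gain comes from $\beta>0$: as $h\to0$, the new bound improves on \eqref{eq:YT} by a factor of at least $e^{1.1LT}-o(1)$.

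\subsection{Rate of convergence for stiff problems}
In a stiff problem $L$ is large, although solutions separate slowly or not at all. We express this by a circle condition, which for $\omega=0$ is of the kind used by Dahlquist and Jeltsch \cite{DJ79} for Runge-Kutta methods.

\begin{assumption}\label{as:circle}
There are $L>0$ and $\omega\in[0,L]$ such that, for all $t\in[a,b]$ and $\bm x,\bm x'\in\mathbb R^n$, the vectors $\bm y=\bm x-\bm x'$ and $\bm v=\bm f(t,\bm x)-\bm f(t,\bm x')$ satisfy
\[
\langle\bm v+L\bm y,\ \bm v-\omega\bm y\rangle\le0 .
\]
\end{assumption}

We call $\omega$ the growth constant. An equivalent form is $\|\bm v+\frac{L-\omega}2\bm y\|_2\le\frac{L+\omega}2\|\bm y\|_2$, so $\bm f$ is $L$-Lipschitz in the Euclidean norm, and for $\omega=L$ nothing more is required. The assumption holds if $\bm f$ has a continuous symmetric Jacobian with spectrum in $[-L,\omega]$. It also holds for $\bm f=A\bm x+\bm g(t,\bm x)$ if $A$ is symmetric with spectrum in $[\omega-L,0]$ and $\bm g$ is $\omega$-Lipschitz.

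\begin{theorem}\label{th:stiff}
Suppose that Assumption~\ref{as:circle} holds. Let $\beta>0$ and $\vartheta=\omega(\tau+T_h/\beta)$. If $\vartheta+L\sigma_0+L\sigma_\beta<1$, then \eqref{eq:coll} has exactly one solution, the iteration converges to it from every starting vector, and
\begin{equation}
R\le\frac{L\sigma_\beta}{1-\vartheta-L\sigma_0}.
\label{eq:stiff}
\end{equation}
In particular, fix $\omega$ and $q^*<1/2$, and let $L$ depend on $h$ in any way such that $q\le q^*$. Then the iteration converges for small $h$, and $R\le(1+o(1))\,q/(1-q)$.
\end{theorem}

\begin{proof}
Let $\bar\theta_i=(\theta_i+\theta_{i+1})/2$ and $d_i=e^{-2\beta\bar\theta_i}$. In this proof $\|\cdot\|$ is the norm of the inner product
\[
(\bm u,\bm v)=\sum_{i\in\mathcal I}\tau_id_i\langle\bm u_i,\bm v_i\rangle .
\]

\emph{Step 1: $\|U\|\le\sigma_\beta$ and $\|U^\dagger\|\le\sigma_0$.}
The norm of $U$ is the spectral norm of the upper triangular matrix with entries $\pm c_{j-i}\sqrt{\tau_i\tau_j}\,e^{\beta(\bar\theta_j-\bar\theta_i)}$, and $\bar\theta_j-\bar\theta_i\le\min\{1,(j-i)\tau/T_h\}$. Apply Schur's test with the vector $(\sqrt{\tau_j})$. The two signs in Lemma~\ref{lem:sum} give the row and the column condition. For $U^\dagger$ the exponentials are at most one, so the same test applies with $\beta=0$.

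\emph{Step 2: $(V\bm v,\bm v)\ge\kappa\|V\bm v\|^2$, where $\kappa=1/(\tau+T_h/\beta)$.}
Put $\bm s_i=\sum_{j<i}\tau_j\bm v_j$ and $\bm u=V\bm v$. Then $\bm u_i=(\bm s_i+\bm s_{i+1})/2$ and $\tau_i\bm v_i=\bm s_{i+1}-\bm s_i$, so
\[
2\tau_i\langle\bm u_i,\bm v_i-\kappa\bm u_i\rangle\ge(1-\kappa\tau_i)\|\bm s_{i+1}\|_2^2-(1+\kappa\tau_i)\|\bm s_i\|_2^2 .
\]
With $\kappa'=\beta/T_h$ we have $\kappa=\kappa'/(1+\kappa'\tau)$. Hence $e^{-\kappa'\tau_i}\le(1+\kappa'\tau_i)^{-1}\le1-\kappa\tau_i$, and
\[
\frac{d_{i+1}}{d_i}=e^{-\kappa'(\tau_i+\tau_{i+1})}\le\frac{1-\kappa\tau_i}{1+\kappa\tau_{i+1}} .
\]
Multiply the first inequality by $d_i$ and sum over $i$. Since $\bm s_{N_1}=\bm0$ and every other $\|\bm s_i\|_2^2$ receives a nonnegative coefficient, the claim follows. By the Cauchy-Schwarz inequality it implies $\|V\bm v\|\le\|\bm v\|/\kappa$, and therefore $\omega(V\bm v,\bm v)\le\vartheta\|\bm v\|^2$.

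\emph{Step 3: if the blocks of $\bm y$ and $\bm v$ are related as in Assumption~\ref{as:circle} and $\bm y=V\bm v+\bm e$, then}
\begin{equation}
(1-\vartheta)\|\bm v\|\le L\|\bm e\| .
\label{eq:gain}
\end{equation}
The assumption gives $\|\bm v\|^2+(L-\omega)(\bm v,\bm y)\le L\omega\|\bm y\|^2$. Convexity of the squared norm and Step 2 give
\[
\omega\|\bm y\|^2\le\kappa\|V\bm v\|^2+\frac{\omega}{1-\vartheta}\|\bm e\|^2\le(V\bm v,\bm v)+\frac{\omega}{1-\vartheta}\|\bm e\|^2 .
\]
Combining the two, we obtain
\[
\|\bm v\|^2-\omega(V\bm v,\bm v)-(L-\omega)\|\bm v\|\,\|\bm e\|-\frac{L\omega}{1-\vartheta}\|\bm e\|^2\le0 .
\]
Thus $\xi=(1-\vartheta)\|\bm v\|$ satisfies $(\xi-L\|\bm e\|)(\xi+\omega\|\bm e\|)\le0$, which proves \eqref{eq:gain}.

\emph{Step 4: contraction.}
Apply a sweep to two vectors. Let $\bm v$ and $\bm v^+$ be the differences of their function values before and after it, and let $\bm y^+$ be the difference of the results. By \eqref{eq:V},
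\[
\bm y^+=V\bm v^++(U\bm v-U^\dagger\bm v^+).
\]
Steps 1 and 3 give $(1-\vartheta-L\sigma_0)\|\bm v^+\|\le L\sigma_\beta\|\bm v\|$. So the sweep contracts differences of function values by the factor in \eqref{eq:stiff}, which is below one. Applied to consecutive iterates, this shows that the $\bm f_j^{(\nu)}$ converge at that rate. By \eqref{eq:GS} the iterates do too, and their limit solves \eqref{eq:coll}. Two solutions have the same function values, and hence coincide.

For the last statement take $\beta=\frac12\log\ell$. Then $\vartheta\to0$ and $L\sigma_0\le L\sigma_\beta\le(1+o(1))q$.
\end{proof}

For $\omega=0$ we may let $\beta\to0$, and obtain a bound with no exponential at all:
\begin{equation}
R\le\frac{L\sigma_0}{1-L\sigma_0}\qquad\text{whenever }L\sigma_0<\frac12 .
\label{eq:diss}
\end{equation}
If $-N_1=N_2=N$ and $h=\log N/N$, then $q\le LT\log^2N/(4\pi N)$. Hence, for fixed $\omega$, fixed $\varepsilon>0$ and large $L$, the iteration converges as soon as $N\ge(1+\varepsilon)\frac{LT}{2\pi}\log^2(LT)$.

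\subsection{Optimality of the bounds}
For the lower bounds we need a mild condition on the truncation. It holds for $-N_1=N_2=N$ and $h=\log(CN)/N$, with any fixed $C>0$.

\begin{assumption}\label{as:grid}
As $h\to0$, we have $\min\{-N_1,N_2\}\ge1/h$ and $(\log K)/\ell\to1$.
\end{assumption}

The iteration matrix of the equation $x'=\lambda x$ is $G_\lambda=\lambda(I-\lambda E)^{-1}U$. It is far from normal, so its norm gives no lower bound for its spectral radius. We prove the following lemma in Section~\ref{sec:proof} by estimating the trace of a high power.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:grid}, $r(G_\lambda)\ge(1-o(1))\,|\lambda|Th\ell/(4\pi)$ for every fixed $\lambda\in\mathbb C$.
\end{lemma}

\begin{theorem}\label{th:const}
Suppose that Assumption~\ref{as:grid} holds, and let $\bm f=A\bm x+\bm g(t)$ with a fixed matrix $A\in\mathbb R^{n\times n}$. Then the iteration converges for small $h$, and its convergence factor over all starting vectors is
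\[
R=\bigl(r(A)+o(1)\bigr)\,\frac{T}{4\pi}\,h\log\frac1h .
\]
\end{theorem}

\begin{proof}
Triangularizing $A$ shows that $r(G)$ is the largest of the numbers $r(G_\lambda)$, where $\lambda$ runs over the eigenvalues of $A$. We have $G_0=0$, and otherwise $|G_\lambda|\le\MGS$ with $L=|\lambda|$. So Theorem~\ref{th:lip} gives the upper bound, and Lemma~\ref{lem:lower} gives the lower bound.
\end{proof}

The next theorem allows $L$ to grow with $1/h$.

\begin{theorem}\label{th:worst}
Under Assumption~\ref{as:grid} there are numbers $\varepsilon_h\ge0$, tending to zero, with the following property for small $h$. Let $h^2\le\mu\le1$, and let $L$ satisfy $q\ge(1+\varepsilon_h)\mu/(1+\mu)$. Then there is a smooth function $\lambda:[a,b]\to[-L,0]$, depending on $h$ and $\mu$, such that $-\mu$ is an eigenvalue of the iteration matrix of $x'=\lambda(t)x$.
\end{theorem}

\begin{proof}
We prescribe the eigenvector and solve for $\lambda$. With $\bm v=-\Lambda\bm y$, the equation $G\bm y=-\mu\bm y$ becomes
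\begin{equation}
\bm y=(U^\dagger+\mu^{-1}U-V)\bm v .
\label{eq:eig}
\end{equation}
Let $J=\lfloor1/(h\ell)\rfloor$ and $J_0=\lfloor1/(h\ell^4)\rfloor$. Put $u_j=e^{-h\ell^3|j|}$ for $|j|\le J$ and $u_j=0$ otherwise. We claim that, uniformly in $i\in\mathbb Z$ and $\mu\in[h^2,1]$,
\begin{equation}
\sum_{k\ge0}c_k(u_{i-k}+\mu^{-1}u_{i+k})\ge(1-o(1))(1+\mu^{-1})\frac\ell{\pi^2}\,u_i .
\label{eq:sub}
\end{equation}
If $|i|\le J-J_0$, then $u_{i\pm k}\ge e^{-1/\ell}u_i$ for $k\le J_0$, and $\sum_{k\le J_0}c_k\ge\pi^{-2}\log J_0\sim\ell/\pi^2$. If $J-J_0<|i|\le J$, the left-hand side is at least $c_Ju_0\ge h/\pi^2$, while the right-hand side is at most $h^{-2}\ell\,e^{-(1-o(1))\ell^2}$. If $|i|>J$, the right-hand side is zero. This proves the claim.

Now put $p_j=u_j+u_{j-1}$ and $v_j=(-1)^jp_j/\tau_j$, and define $\bm y$ by \eqref{eq:eig}. The sum in $V\bm v$ telescopes to $(V\bm v)_i=(-1)^i(u_i-u_{i-1})/2$, whose modulus is at most $p_i/2$. Adding \eqref{eq:sub} for $i$ and $i-1$, we get
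\[
(-1)^iy_i\ge\sum_{k\ge0}c_k(p_{i-k}+\mu^{-1}p_{i+k})-\frac{p_i}2\ge(1-o(1))(1+\mu^{-1})\frac\ell{\pi^2}\,p_i .
\]
Set $\lambda_i=-v_i/y_i$ where $p_i>0$, and $\lambda_i=0$ elsewhere. Then $\bm v=-\diag(\lambda_i)\bm y$ and $\bm y\ne\bm0$. Since $Jh\to0$, we have $\tau_i=(1-o(1))\tau$ wherever $p_i>0$. Therefore
\[
0\le-\lambda_i\le(1+o(1))\frac\mu{1+\mu}\cdot\frac{\pi^2}{\tau\ell}=(1+o(1))\frac\mu{1+\mu}\cdot\frac Lq .
\]
For a suitable $\varepsilon_h$ this is at most $L$. Any smooth function with values in $[-L,0]$ and $\lambda(t_i)=\lambda_i$ has the required property.
\end{proof}

These equations satisfy Assumption~\ref{as:circle} with $\omega=0$. Take $\mu/(1+\mu)=q/(1+\varepsilon_h)$. Together with Theorem~\ref{th:stiff}, this shows that the worst-case factor under Assumption~\ref{as:circle} is
\[
(1+o(1))\,\frac q{1-q}
\]
when $\omega$ is fixed, $L$ is bounded away from zero and $q\le q^*<1/2$. Taking $\mu=1$ shows that convergence can fail once $q\ge(1+\varepsilon_h)/2$. In particular, the constant $1/(2\pi)$ in the condition on $N$ is optimal.

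Theorem~\ref{th:lip} is likewise optimal for every fixed $L$. Indeed, take $x_a=0$ and $f=\lambda(t)\max\{-1,\min\{x,1\}\}$. Then Assumption~\ref{as:lip} holds with $M=L$ and a large $\rho$, and the iteration is unchanged near zero.

\begin{remark}
The slow convergence in Theorem~\ref{th:worst} can occur from the usual starting vector. Han and Xu \cite{HanXu14} proved that the eigenvalues of the matrix $(w_{ij}/\tau_j)$ have positive real parts, so $W$ is nonsingular. We can therefore add a forcing term $g(t)$ for which $x_i^*=x_a-y_i$ solves \eqref{eq:coll}. Starting from $x_i^{(0)}=x_a$, the error after $\nu$ sweeps is then exactly $(-\mu)^\nu\bm y$.
\end{remark}

\begin{remark}\label{rem:exp}
A Lipschitz condition alone cannot give a range of convergence like that of Theorem~\ref{th:stiff}. Under Assumption~\ref{as:grid}, let $0\le\lambda(t)\le L$, with $\lambda(t_j)=L$ for even $j$ and $\lambda(t_j)=0$ for odd $j$. On the even indices the iteration matrix is $G_e=(I-LE_e)^{-1}LU_e\ge0$, where $E_e$ and $U_e$ are the corresponding submatrices. Let $J$ be the largest even integer not exceeding $1/h$, and let $\zeta=0.9Lh\varphi'(1)$. Summing over chains as in \eqref{eq:res} gives
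\[
r(G)\ge(G_e)_{JJ}\ge\bigl[(I-LE_e)^{-1}\bigr]_{J0}\,Lw_{0J}\ge\zeta^2(1+\zeta)^{J/2-1}c_J .
\]
This tends to infinity if $LT=C\ell$ with a large absolute constant $C$.
\end{remark}

\begin{remark}
The logarithm is due to the splitting, and a different sweep avoids it. Consider
\[
\bm x_i^{(\nu+1)}=\bm x_a+\sum_{j<i}\tau_j\bigl(\bm f_j^{(\nu+1)}-\bm f_j^{(\nu)}\bigr)+\sum_{j\in\mathcal I}w_{ij}\bm f_j^{(\nu)},
\]
which is the explicit Euler form of spectral deferred correction \cite{DGR00}. Suppose that Assumption~\ref{as:circle} holds. With $D=\diag(\tau_j/2)$, Step 4 in the proof of Theorem~\ref{th:stiff} now has $\bm y^+=V\bm v^+-D\bm v^++(D+U-U^\dagger)\bm v$. For $k\ge1$,
\[
(-1)^kc_k=\frac12-\frac{\Si(k\pi)}\pi=\frac1\pi\int_0^\pi\Bigl(\frac12\cot\frac\xi2-\frac1\xi\Bigr)\sin k\xi\,{\rm d}\xi .
\]
So $U-U^\dagger$ is a Toeplitz matrix with a symbol of modulus at most $1/\pi$, multiplied by $\diag(\tau_j)$. In Step 1, the exponential weights change each entry by at most $\sqrt{\tau_i\tau_j}\,\tau(e^\beta-1)/(\pi^2T_h)$. Hence $\|U-U^\dagger\|\le\tau/\pi+\tau(e^\beta-1)/\pi^2$, and \eqref{eq:gain} bounds the factor of this sweep by
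\[
\frac{L\tau\{1/2+1/\pi+(e^\beta-1)/\pi^2\}}{1-\vartheta-L\tau/2}
\]
whenever this number lies in $(0,1)$. For fixed $L$ and $\beta=2\omega T+1$, it is $O(h)$.
\end{remark}

\subsection{The IMT-DE periodic Sinc-collocation method}
In Ogata's method \cite{Ogata23}, as described in \cite[Section 2.1]{YT26}, we have $\mathcal I=\{0,\dots,2N\}$, $K=2N+1=1/h$ and $\tau_j=h\varphi'(jh)$. The coefficients are
\[
w_{ij}=\tau_j(g_{i-j}+g_j),\qquad g_k=kh+\sum_{p=1}^N\frac{\sin(2\pi pkh)}{\pi p}=\int_0^{kh}\frac{\sin K\pi s}{\sin\pi s}\,{\rm d}s .
\]
The IMT-DE transformation $\varphi$ satisfies the hypotheses of the next theorem.

\begin{theorem}\label{th:imt}
Let $\varphi$ be a nondecreasing $C^2$ map of $[0,1]$ onto $[a,b]$ with $\varphi'(0)=\varphi'(1)=0$. For fixed $L$ and the above coefficients,
\[
r(\MGS)\le(1+o(1))\,\frac{L\max\varphi'}{\pi^2}\,h\log\frac1h .
\]
Under Assumption~\ref{as:lip}, the iteration converges for small $h$ from every $\bm X^{(0)}\in\mathcal B^K$, and $R$ obeys the same bound.
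\end{theorem}

\begin{proof}
Lemma~\ref{lem:periodic} in the appendix states that $|g_k-\frac12|\le\pi^{-2}\{1/k+1/(K-k)\}$ for $0<k<K$. Since $g_{-k}=-g_k$, it follows that $|w_{ij}|\le2\tau_j$ for all $i$ and $j$. As $\varphi'(s)=O(s(1-s))$, we also get, for $j>i$,
\[
|w_{ij}|\le\frac{\tau_j}{\pi^2}\Bigl(\frac1{j-i}+\frac1j+\frac2{K-j}\Bigr)=\frac{\tau_j}{\pi^2(j-i)}+O(h^2).
\]
Redefine $\tau=h\max\varphi'$, $T_h=\sum_j\tau_j=T+o(1)$ and $\alpha=2LT_h$, and let $z_i=e^{\beta\theta_i}$. The convexity argument in the proof of Lemma~\ref{lem:sum} gives
\[
|U|\bm z\le\bigl\{\pi^{-2}\tau\log K+O(he^\beta)\bigr\}\bm z .
\]
The rest of the proof of Theorem~\ref{th:lip}, with $a_j=2L\tau_j$ and $\beta=\frac12\log\ell$, applies unchanged. The proof of Theorem~\ref{th:global} does not depend on the form of $W$.
\end{proof}

\subsection{Intuitive explanation of the sharp factor}
The following picture is not used in the proofs. The entries of $U$ alternate in sign and decay like $1/k$. They add up to about $\tau\ell/\pi^2=q/L$ only on sawtooth vectors concentrated near the middle of the interval. The summation operator $V$ is the source of the exponential in \eqref{eq:YT}, but it nearly annihilates such vectors. On them, the iteration matrix $-(I+LV-LU^\dagger)^{-1}LU$ of $x'=-Lx$ therefore acts like the number $-q/(1-q)$.

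\section{Proof of Lemma~\ref{lem:lower}}
\label{sec:proof}
We may assume $\lambda\ne0$. Let $\Psi=\diag(\sqrt{\tau_j/\tau})$. In this section we replace $E$, $U$ and $V$ by $\Psi E\Psi^{-1}$, $\Psi U\Psi^{-1}$ and $\Psi V\Psi^{-1}$. This replaces each factor $\tau_j$ in an $(i,j)$ entry by $\sqrt{\tau_i\tau_j}$, and turns \eqref{eq:V} into $E=V-U^\top$. Put
\[
s_K=\sum_{k=0}^{K-1}c_k\sim\frac\ell{\pi^2},\qquad H=\frac{U}{\tau s_K}.
\]
We extend vectors and $\Psi$ by zero to all of $\mathbb Z$, and write $\Var(\bm y)=\sum_{j\in\mathbb Z}|y_{j+1}-y_j|$. Then $H=\Psi C\Psi$, where $(C\bm y)_i=s_K^{-1}\sum_{k=0}^{K-1}(-1)^kc_ky_{i+k}$. The kernel of $C$ has absolute sum one, so $\|H\|_2\le1$ and $\|H\|_\infty\le1$.

The first step is a two-norm estimate, in the spirit of Lasota and Yorke \cite{LY73}. It says that $H$ strongly damps vectors of small variation.

\begin{lemma}\label{lem:bv}
Fix $0<\delta\le1/4$. Under Assumption~\ref{as:grid}, for small $h$, all $j\ge0$ and all $\bm y\in\mathbb R^K$,
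\[
\|H^j\bm y\|_2\le\delta^j\|\bm y\|_2+8j\,h^{\delta/4}\Var(\bm y).
\]
The same holds for $H^\top$.
\end{lemma}

\begin{proof}
The diagonal of $\Psi$ is unimodal with values in $[0,1]$. Hence $\Var(\Psi\bm y)\le\Var(\bm y)+2\|\bm y\|_\infty$. The convolution $C$ increases neither the variation nor the maximum norm, and $2\|\bm y\|_\infty\le\Var(\bm y)$. Consequently
\begin{equation}
\Var(\Psi\bm y)\le2\Var(\bm y),\qquad \Var(H^i\bm y)\le(1+2i)\Var(\bm y).
\label{eq:var}
\end{equation}
Let $\eta=h^{\delta/2}$. The symbol of $C$ is $\hat C(\xi)=s_K^{-1}\sum_{k<K}c_ke^{{\rm i}k(\xi-\pi)}$, for $\xi\in[0,2\pi]$. Suppose that $|\xi-\pi|\ge\eta$. The terms with $k<1/\eta$ contribute at most $\frac12+\pi^{-2}(1+\log(1/\eta))$ to the sum. By Abel summation, the remaining terms contribute at most $(\eta/\pi^2)/\sin(\eta/2)\le1/\pi$. Thus $|\hat C(\xi)|\le\delta/2+o(1)\le\delta$.

If $|\xi-\pi|<\eta$, we use $|\hat C(\xi)|\le1$ together with the bound $|\hat{\bm y}(\xi)|\le\Var(\bm y)/|1-e^{{\rm i}\xi}|\le\Var(\bm y)$ for the Fourier series of $\bm y$. Parseval's identity then gives $\|C\bm y\|_2\le\delta\|\bm y\|_2+\sqrt\eta\,\Var(\bm y)$. By \eqref{eq:var},
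\[
\|H\bm y\|_2\le\delta\|\bm y\|_2+2\sqrt\eta\,\Var(\bm y).
\]
Iterating this and using \eqref{eq:var} again proves the lemma. For $H^\top=\Psi C^\top\Psi$ the argument is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix an integer $d\ge2$, and put $p=\lceil d\ell\rceil$ and $k=4p$. For $z$ on the segment from $0$ to $\lambda$, define
\[
Q=(I-zE)^{-1},\qquad B=QH,\qquad Y=QE,\qquad \Phi(z)=\tr B^k .
\]
For $z=\lambda$, the matrix $\lambda\tau s_KB$ is similar to $G_\lambda$. We shall show that $|\Phi(\lambda)|\ge h^{1+o(1)}$, by proving that the linear term dominates the Taylor expansion of $\Phi$.

For $h\le1$ we have $\|E\|_F\le1.1T_h\le C_1:=2.2T$. By \eqref{eq:res}, the entries of $Q-I$ are bounded by $1.1|\lambda|e^{|\lambda|C_1}\sqrt{\tau_i\tau_j}$. Hence $\|Q\|_2\le C_0:=1+|\lambda|C_1e^{|\lambda|C_1}$. Put $C_2=|\lambda|C_0$, and fix $\delta=\min\{1/4,\,1/(8C_1C_2)\}$.

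\emph{Step 1: powers of $B$.}
By Lemma~\ref{lem:c} and the unimodality of $\Psi$, every row and every column of $E$ has variation $O(\tau\log K)$. Apply Lemma~\ref{lem:bv} to each of them. Since $K=h^{-1+o(1)}$ and $k=O(\ell)$, we obtain, for $0\le j\le k$,
\[
\|EH^j\|_F,\ \|H^jE\|_F\le\epsilon_j:=C_1\delta^j+\epsilon,\qquad \epsilon=h^{1/2+\delta/4+o(1)} .
\]
For small $h$ we have $C_2\sum_{i=1}^k\epsilon_i\le2C_1C_2\delta+C_2k\epsilon\le1/2$. From $B-H=zQEH$ we get
\[
B^j=H^j+z\sum_{i=1}^jB^{j-i}QEH^i .
\]
By induction, $\|B^j\|_2\le2$ for $j\le k$. The same identity shows that $b_j=\|EB^j\|_F$ satisfies $b_j\le\epsilon_j+C_2\sum_{i=1}^jb_{j-i}\epsilon_i$. We claim that
\[
b_j\le2C_12^{-j}+C_3\epsilon\quad(0\le j\le k),\qquad C_3=2+8C_1C_2 .
\]
Indeed, if this holds for all smaller indices, then $\sum_{i\ge1}(2\delta)^i\le4\delta$ gives
\[
b_j\le C_1\delta^j+\epsilon+8C_1^2C_2\delta\,2^{-j}+4C_1C_2\epsilon+\tfrac12C_3\epsilon\le2C_12^{-j}+C_3\epsilon .
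\]
The argument applies equally to $E^\top$, $Q^\top$ and $H^\top$, and so bounds $\|(HQ)^jE\|_F$ by the same quantity. Now $YB^p=QEB^p$, $B^pY=Q(HQ)^pE$ and $2^{-p}\le h$. Hence, uniformly in $z$,
\begin{equation}
\|YB^p\|_F,\ \|B^pY\|_F\le h^{1/2+\delta/4+o(1)} .
\label{eq:YB}
\end{equation}

\emph{Step 2: the second derivative.}
Differentiation in $z$ gives $B'=YB$ and $Y'=Y^2$. Thus $\Phi'=k\tr(YB^k)$, and $\Phi''/k$ is a sum of $k+1$ terms of the form $\tr(YB^jYB^{k-j})$. By cyclicity we may take $j\le2p$ in each term. It then equals
\[
\tr\bigl((B^pY)\,B^j\,(YB^p)\,B^{2p-j}\bigr),
\]
whose modulus is at most $4\|B^pY\|_F\|YB^p\|_F$. By \eqref{eq:YB}, $|\Phi''(z)|\le h^{1+\delta/2+o(1)}$.

\emph{Step 3: the constant and linear terms.}
Since $H$ is triangular, $0\le\Phi(0)\le K(2s_K)^{-k}=O(h^2)$. Next,
\[
\Phi'(0)/k=\tr(VH^k)-\tr(U^\top H^k).
\]
Let $\bm u=(\sqrt{\tau_j})$, so that $\|\bm u\|_2^2\le T_h$ and $\Var(\bm u)\le2\sqrt\tau$. As $H^k$ is upper triangular, $\tr(VH^k)=\bm u^\top H^k\bm u-\frac12\sum_j\tau_jH_{jj}^k$. By Lemma~\ref{lem:bv},
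\[
|\tr(VH^k)|\le\|(H^\top)^{2p}\bm u\|_2\,\|H^{2p}\bm u\|_2+O(h^2)\le h^{1+\delta/2+o(1)} .
\]
On the other hand,
\[
\tr(U^\top H^k)=\sum_{i_0\le i_1\le\dots\le i_k}U_{i_0i_k}H_{i_0i_1}\cdots H_{i_{k-1}i_k}.
\]
Every term here is positive, because the alternating signs cancel. Let $J=\lfloor1/(h\ell^2)\rfloor$, and keep only the terms with $0\le i_0<J$ in which all increments are less than $J$. Their indices lie between $0$ and $(k+1)J=o(1/h)$. They therefore belong to $\mathcal I$, and the corresponding weights are $(1-o(1))\tau$. With $s_J=\sum_{i<J}c_i\sim s_K$, we find
\[
\tr(U^\top H^k)\ge J\,\tau c_{kJ}\,(1-o(1))^{k+1}\Bigl(\frac{s_J}{s_K}\Bigr)^k=h^{1+o(1)},
\]
where we used $Jc_{kJ}\ge1/(\pi^2(k+1))$ and $k=O(\ell)$. Thus $|\Phi'(0)|\ge h^{1+o(1)}$.

\emph{Step 4: conclusion.}
Taylor's formula and Steps 2 and 3 give $|\Phi(\lambda)|\ge h^{1+o(1)}$. For $z=\lambda$, it follows that $r(B)^k\ge|\Phi(\lambda)|/K\ge h^{2+o(1)}$. Since $k\sim4d\ell$, we obtain $\liminf r(B)\ge e^{-1/(2d)}$. The integer $d$ is arbitrary and $\tau s_K\sim Th\ell/(4\pi)$, so the lemma follows.
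\end{proof}

\section{Numerical examples}
\label{sec:examples}
We evaluate the explicit bounds for the parameters of the three test problems in \cite{YT26}, with $-N_1=N_2=64$ and $h=(\log64)/64$. In this case $m\simeq20.59$ and $\sigma_0\simeq0.04633\,T$. The heat equation has the matrix $\operatorname{tridiag}(1,-2,1)$, so it satisfies Assumption~\ref{as:circle} with $L=4$ and $\omega=0$ in every dimension. We also include it on a longer interval. The table lists values of the formulas, not measured rates.

\begin{center}
\begin{tabular}{lcccl}
\toprule
Problem & $LT$ & Bound \eqref{eq:YT} & New bound & Formula\\
\midrule
$x'=x$, $T=1/2$ & $1/2$ & $0.0501$ & $0.0398$ & \eqref{eq:gamma}, $\beta=\alpha$\\
Heat equation, $T=1/8$ & $1/2$ & $0.0501$ & $0.0238$ & \eqref{eq:diss}\\
Heat equation, $T=2$ & $8$ & $5.2\times10^3$ & $0.589$ & \eqref{eq:diss}\\
Lotka-Volterra, $T=2/9$ & $11/9$ & $0.285$ & $0.185$ & \eqref{eq:gamma}, $\beta=\alpha$\\
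\bottomrule
\end{tabular}
\end{center}

At this step size the term $\pi/8$ in $\sigma_0$ still exceeds $\ell/(4\pi)$. The explicit bounds, rather than the limit $q$, should therefore be used for moderate $N$.

\section{Conclusion}
\label{sec:conclusion}
For fixed $L$ and $T$ and the usual truncations, the worst-case convergence factor of the Gauss-Seidel type iteration is asymptotic to $q=LTh\log(1/h)/(4\pi)$. Linear systems with constant coefficients attain this value with $L=r(A)$. Under the circle condition with a fixed growth constant, the worst-case factor is asymptotic to $q/(1-q)$ below the sharp threshold $q=1/2$. For the IMT-DE method we have proved only an upper bound. A matching lower bound for that method, and the exact factor for an individual nonlinear problem, remain open.

\appendix
\section{Proofs of the lemmas on the coefficients}

\begin{proof}[Proof of Lemma~\ref{lem:c}]
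We use the classical formula \cite[Section 5.2]{AS65}, which also appears in \cite{YT26}:
\[
\frac\pi2-\Si(x)=\int_0^\infty\frac{\cos x+u\sin x}{1+u^2}\,e^{-xu}\,{\rm d}u\qquad(x>0).
\]
It shows that, for $k\ge0$,
\[
\frac12-\frac{\Si(k\pi)}\pi=(-1)^kc_k,\qquad c_k=\frac1\pi\int_0^\infty\frac{e^{-k\pi u}}{1+u^2}\,{\rm d}u .
\]
As $\Si$ is odd, the formulas for $w_{ij}$ follow. The sequence clearly decreases, and $c_1=\Si(\pi)/\pi-1/2=0.089\ldots$. The bounds on $c_k$ come from $e^{-\pi u}\le1/(1+u^2)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The term $k=0$ is at most $\tau/2$. For $k\ge1$, put $p_k=\tau_{i\pm k}/\tau$ if $i\pm k\in\mathcal I$, and $p_k=0$ otherwise. Then $0\le p_k\le1$ and $\sum_kp_k\le m$. The intervals $(k-1,k-1+p_k)$ are disjoint and have total length at most $m$, so
\[
\sum_{k\ge1}\frac{p_k}k\le\int_0^m\min\{1,1/x\}\,{\rm d}x=1+\log m .
\]
By convexity, $e^{\beta\min\{1,k\tau/T_h\}}\le1+(e^\beta-1)k\tau/T_h$. Using $c_k\le1/(\pi^2k)$ and $\tau\sum_kp_k\le T_h$, we bound the whole sum by
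\[
\frac\tau2+\frac\tau{\pi^2}(1+\log m)+\frac\tau{\pi^2}(e^\beta-1)=\sigma_\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:periodic}
For $K=2N+1=1/h$ and $0<k<K$, we have $|g_k-\frac12|\le\pi^{-2}\{1/k+1/(K-k)\}$.
\end{lemma}

\begin{proof}
Let $x=kh$ and $F(z)=e^{{\rm i}K\pi z}/\sin\pi z$. The integral of $\sin K\pi s/\sin\pi s$ over $[0,1/2]$ is $1/2$, so $\frac12-g_k=\operatorname{Im}\int_x^{1/2}F(z)\,{\rm d}z$. By Cauchy's theorem, this integral is the difference of the integrals along the upward vertical rays from $x$ and from $1/2$. The second is real, because $K$ is odd. On the first ray,
\[
|\sin\pi z|\ge\sin\pi x\ge\pi x(1-x).
\]
Its integral therefore has modulus at most $1/(\pi^2Kx(1-x))$, which is the stated bound.
\end{proof}

\end{document}
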